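# Fair maximum coverage with small sets or few colors: a tale of one potential function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair maximum coverage, one selects $k$ sets to maximize the covered weight while covering equally many elements of each color. For feasible instances, the main theorem of Asudeh, Berger-Wolf, DasGupta and Sidiropoulos states guarantees in expectation and three high-probability fairness bounds, each with its own linear program and analysis.

We give a short, self-contained proof of the guarantees in expectation and of two of these bounds: the one for sets that are small compared with the optimal coverage of a color, and the one for few colors. The proof uses one relaxation, one potential function and no tail inequality. Both bounds improve asymptotically and hold with probability $1$.

We do not prove the remaining bound as stated, and we show that it would imply $\mathsf{NP}=\mathsf{RP}$. We prove it when, in addition, the number of colors is constant or every set contains $O(\sqrt n)$ of the $n$ elements.

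**Keywords:** fairness · maximum coverage · pipage rounding · approximation algorithms

## 1 Introduction

A small example shows the idea of this paper. Take four disjoint sets of equal size, two entirely red and two entirely blue, of which we must select two. A fractional solution takes half of each set. We can round it by splitting the sets into two pairs and letting a fair coin pick one set from each pair.

If each red set is paired with a blue set, we miss a color half of the time. If red is paired with red and blue with blue, the outcome is *always* fair. Each set is selected with probability $1/2$ in both cases. Thus the coins can take care of expected coverage, while the *choice of pairs* takes care of fairness.

We show that, in general, it suffices to pair two sets on which a single potential function has nearly equal partial derivatives. This replaces the three analyses behind the main theorem of Asudeh, Berger-Wolf, DasGupta and Sidiropoulos [2, Theorem 1]. It proves all of that theorem except one clause, which is false without a further assumption unless $\mathsf{NP}=\mathsf{RP}$.

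## 2 Notations, definitions and the theorem under study

An instance of *fair maximum coverage* (FMC) consists of a universe $\mathcal U$ of $n$ elements with weights $w(u)\ge0$, a partition of $\mathcal U$ into color classes $C_1,\dots,C_\chi$ with $\chi\ge2$, sets $\mathcal S_1,\dots,\mathcal S_m\subseteq\mathcal U$, and an integer $k$. For a selection of $k$ of the sets, $p_i$ is the number of covered elements of color $i$. The selection is *valid* if $p_1=\dots=p_\chi$. We keep the notation of [2]:

- $a$ is the largest size of a set, and $f$ is the largest number of sets containing one element.
- $\mathsf{OPT}$ is the largest weight covered by a valid selection.
- $\mathsf{OPT}_\#$ is the largest number of elements covered by a valid selection of weight $\mathsf{OPT}$.
- $\varrho(f)=1-(1-1/f)^f>1-1/e$. (The leading "$1-$" is missing from the definition printed in [2], but this is the function used there.)

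As in [2], the algorithms assume that a valid selection exists and that $\mathsf{OPT}_\#>0$. In particular, $\mathsf{OPT}_\#\ge\chi$.

Theorem 1 of [2] asserts that there are randomized polynomial-time algorithms with the following properties.

**(a)** Exactly $k$ sets are selected.

**(b)** The expected covered weight is at least $\varrho(f)\,\mathsf{OPT}$.

**(c)** $\mathbb E[p_i]/\mathbb E[p_j]\le 2f/\varrho(f)$ for all $i,j$.

**(d)** With probability $1-o(1)$, the inequalities $p_i\le\varepsilon p_j$ hold simultaneously for all $i,j$, where

- (i) $\varepsilon=O(f)$ if $\mathsf{OPT}_\#=\Omega(\chi\sqrt n\log\chi)$;
- (ii) $\varepsilon=O(f^2)$ if $\mathsf{OPT}_\#$ is both $\Omega(a\chi\log\chi)$ and $O(\chi\sqrt{n\log\chi})$;
- (iii) $\varepsilon=O(f^2\sqrt{a\chi\,\mathsf{OPT}_\#})$ if $\chi=O(\max\{1,\log n/\log m\})$.

Each clause of (d) has its own algorithm, and its condition is a restriction on the input of that algorithm [2, Table 1]. As in the proofs there, $\Omega(\cdot)$ hides a sufficiently large constant.

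## 3 Review of prior related works

**Fair coverage.** The argument in [2, Section 9] is the only earlier one that we know for this theorem. It rounds three relaxations with Srinivasan's sampler [10]. The three clauses of (d) are treated with a Doob martingale, with Chernoff bounds under negative correlation, and with covariance estimates, respectively. The best of many runs is then returned.

Later work on neighboring problems includes parameterized approximations for coverage with a demand for each color [8], and discrepancy bounds for sparse families of coverage functions [9].

**Rounding by pairs.** Our elementary rounding step is the known one from pivotal sampling [5], pipage rounding [1] and dependent rounding [10]. The ratio $\varrho(f)$ is due to Ageev and Sviridenko [1]. The work closest to ours in technique is that of Harvey and Olver [7], who derive concentration from estimators that are concave along these steps. In survey sampling, the local pivotal method [6] also pairs similar units to obtain well-spread samples.

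**Positional games.** In a Chooser–Picker game, one player offers two objects and the opponent takes one of them. Offering two objects of nearly equal potential is an idea from the analysis of these games by Beck [3] and Bednarska-Bzdęga [4]. Our rule for choosing pairs adapts it to fractional solutions.

## 4 Summary of our contribution

### 4.1 Hardness result

Clause (d)(i), together with (a), implies $\mathsf{NP}=\mathsf{RP}$. This is so even for unweighted instances with $f=1$ and $a=O(\sqrt n\log\chi)$, and for any finite $\varepsilon$ (Lemma 1).

### 4.2 Algorithmic results

We prove (a)–(c) for all feasible instances, saving a factor of $2$ in (c). The table compares the bounds in (d). Ours hold with probability $1$, for the same output that satisfies (a)–(c).

| clause | $\varepsilon$ stated in [2] | $\varepsilon$ proved here | additional assumption |
|---|---|---|---|
| (d)(i) | $O(f)$ | $O(f)$ | $a=O(\sqrt n)$ or $\chi=O(1)$ |
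| (d)(ii) | $O(f^2)$ | $O(f)$ | none, and the upper bound on $\mathsf{OPT}_\#$ is dropped |
| (d)(iii) | $O(f^2\sqrt{a\chi\,\mathsf{OPT}_\#})$ | $O(f\log^2\chi)$ | none |

### 4.3 Remarks on proof techniques

**One potential for all ranges.** Every row of the table comes from one deterministic statement, Lemma 3. Its proof needs only elementary convexity and the pigeonhole principle. The only outside results used in this paper are the polynomial-time solvability of linear programs and the NP-completeness of Exact Cover by 3-Sets.

**No repetition.** A tail bound for one run gives a failure probability that need not tend to $0$ with $n$. Keeping the fairest of many runs repairs this, but it changes the output distribution, so (b) and (c) would need a new argument. We round only once.

## 5 Organization of the paper and proof structures

Section 6 states the hardness result, whose proof is in the appendix. Section 7 states the algorithmic theorem and proves it in four parts: the relaxation, the guarantees in expectation, the choice of pairs, and the fairness bounds.

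## 6 Computational hardness of clause (d)(i)

**Lemma 1.** *Fix a constant $c\ge1$. Consider the feasible unweighted instances of FMC with*
$$f=1,\qquad \mathsf{OPT}_\#\ge c\chi\sqrt n\ln\chi,\qquad a\le5c\sqrt n\ln\chi .$$
*Suppose that a randomized polynomial-time algorithm selects $k$ sets on each such instance and, with probability at least $1/2$, achieves $p_i\le\varepsilon p_j$ for all $i,j$ and some finite $\varepsilon$. Then $\mathsf{NP}=\mathsf{RP}$.*

*Remark 1.* The argument for (d)(i) in [2, Section 9.4] applies Azuma's inequality with martingale differences bounded by $1$. That bound fails, since revealing whether one set is selected can shift a color count by an amount of order $a$.

## 7 LP-relaxation based randomized algorithms for FMC

Put $L=\big\lceil 600+\sqrt{\ln(2\chi)}\,\big\rceil^2$. Then $L=\Theta(\log\chi)$ and
$$\ln(2\chi)+600\sqrt L\le L. \tag{1}$$
Our constants are large because we chose them to keep the calculations short.

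**Theorem 1.** *Each of the three randomized algorithms in the table runs in polynomial time on the feasible instances that meet its restriction. On those instances it has the following properties.*

**(a)** *It selects exactly $k$ sets.*

**(b)** *The expected covered weight is at least $\varrho(f)\,\mathsf{OPT}$.*

**(c)** *$\mathbb E[p_i]/\mathbb E[p_j]\le f/\varrho(f)<1.59f$ for all $i,j$.*

**(d)** *Every possible output satisfies $p_i\le\varepsilon p_j$ for all $i,j$, where $\varepsilon$ is as listed.*

| algorithm | restriction | $\varepsilon$ |
|---|---|---|
| ALG-BASIC | none | no claim |
| ALG-SMALL-SETS | $\mathsf{OPT}_\#\ge12a\chi L$ | $56f$ |
| ALG-FEW-COLORS | $\chi=O(\max\{1,\log n/\log m\})$ | $192L^2f$ |

*Remark 2.* The second row gives clause (d)(ii) of [2], and it gives (d)(i) when $a=O(\sqrt n)$. The third row gives (d)(iii), because $L^2=O(\chi)$ and $\chi\le\sqrt{a\chi\,\mathsf{OPT}_\#}$. It also gives (d)(i) when $\chi=O(1)$.

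*Remark 3.* The explicit threshold $\mathsf{OPT}_\#\ge16a\chi\ln\chi$ used in [2, Section 9.5] is covered as well. Since $L/\ln\chi\to1$, the second row applies once $\chi$ exceeds an absolute constant. For smaller $\chi$, the third row gives $\varepsilon=O(f)$.

*Remark 4.* None of the algorithms needs to know $\mathsf{OPT}_\#$. If this value is known, as the analysis in [2] assumes, they combine into one algorithm that satisfies (a)–(c) on every feasible instance and (d) in both ranges.

The proof uses the following notation. For $y\in[0,1]^m$, an element $u$ and a color $i$, let
$$s_u(y)=\sum_{\ell:\,u\in\mathcal S_\ell}y_\ell,\qquad q_u(y)=\prod_{\ell:\,u\in\mathcal S_\ell}(1-y_\ell),$$
$$t_u(y)=\min\{1,s_u(y)\},\qquad T_i(y)=\sum_{u\in C_i}t_u(y).$$
If $y$ is integral, both $t_u$ and $1-q_u$ indicate whether $u$ is covered, and $T_i=p_i$. For every $y$ we have the standard estimate
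$$t_u/2\le\varrho(f)\,t_u\le1-q_u\le t_u. \tag{2}$$
The last inequality is the union bound. For the middle one, pad the product with ones to $f$ factors. The AM–GM inequality and the convexity of $(1-t/f)^f$ on $[0,1]$ then give
$$q_u\le(1-s_u/f)^f\le(1-t_u/f)^f\le1-\varrho(f)\,t_u.$$

### 7.1 The relaxation and the three algorithms

For a positive integer $P$, which is a guess for $\mathsf{OPT}_\#/\chi$, let $\mathsf{LP}(P)$ be the program
$$
\begin{array}{rll}
\text{maximize}&\sum_u w(u)\,x_u\\[2pt]
\text{subject to}&\sum_\ell y_\ell=k,\qquad x\in[0,1]^{\mathcal U},\quad y\in[0,1]^m,\\[2pt]
&x_u\le s_u(y)&\text{for all }u,\\[2pt]
&\sum_{u\in C_i}x_u\ge P,\qquad\sum_{u\in C_i}s_u(y)\le fP&\text{for all }i.
\end{array}
$$
Each algorithm solves a list of such programs, discards the infeasible ones, and keeps a solution $(x^*,y^*)$ of largest value. The last two algorithms also record positive integers $b_1,\dots,b_\chi$ for use in the rounding.

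- ALG-BASIC tries every $P\le n$.
- ALG-SMALL-SETS tries every $P$ with $12aL\le P\le n$, and puts $b_i=a$.
- ALG-FEW-COLORS tries every $P\le n$ and every tuple $(\ell_1,\dots,\ell_\chi)$, with repetitions allowed, for which all the numbers $b_i=|\mathcal S_{\ell_i}\cap C_i|$ are positive. It adds the constraints $y_{\ell_i}=1$ for all $i$, and $y_\ell=0$ whenever $|\mathcal S_\ell\cap C_i|>b_i$ for some $i$.

The last list has at most $nm^\chi$ programs, which is polynomial under the restriction on $\chi$.

Fix an optimal selection covering $\mathsf{OPT}_\#$ elements. Under the stated restrictions, its indicator vectors are feasible for a program on each list. Indeed, take $P=\mathsf{OPT}_\#/\chi$ and, for the last list, let $\mathcal S_{\ell_i}$ be a selected set with the most elements of color $i$.

From now on $P$ is the guess that was kept, whether or not it is correct, and $T_i^*=T_i(y^*)$. Since $x_u^*\le t_u(y^*)\le s_u(y^*)$, we have
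$$\sum_u w(u)\,t_u(y^*)\ge\mathsf{OPT},\qquad P\le T_i^*\le fP\quad\text{for all }i. \tag{3}$$
The last two algorithms also ensure that
$$|\mathcal S_\ell\cap C_i|\le b_i\quad\text{for all }i\text{ and all }\ell\text{ with }y^*_\ell>0. \tag{4}$$

### 7.2 Rounding by pairs: proofs of (a)–(c)

Start at $y=y^*$. While $y$ is not integral, it has at least two fractional coordinates, because their sum is an integer. Pick two of them, $j$ and $\ell$. The line $y+\tau(e_j-e_\ell)$ meets $[0,1]^m$ in a segment with $y$ in its interior. Move to one of its two endpoints, with the probabilities that make $\mathbb E[\tau]=0$. Note that
$$|\tau|\le\max\{y_j,y_\ell\}. \tag{5}$$
Each step preserves the sum of the coordinates, leaves the integral ones alone, and makes at least one more integral. After at most $m$ steps we reach the indicator vector $y^+$ of exactly $k$ sets. This proves (a).

Both $t_u$ and $q_u$ are concave on every such segment. For $t_u$ this is clear. The function $q_u$ is either affine in $\tau$ or a non-negative multiple of $(1-y_j-\tau)(1-y_\ell+\tau)$. Applying Jensen's inequality at each step gives $\mathbb E[t_u(y^+)]\le t_u(y^*)$ and $\mathbb E[q_u(y^+)]\le q_u(y^*)$. By (2),
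$$\varrho(f)\,t_u(y^*)\le\Pr[u\text{ is covered}]\le t_u(y^*).$$
Summing with weights and using (3) proves (b). Summing over $C_i$ gives $\varrho(f)P\le\mathbb E[p_i]\le fP$, which proves (c).

This argument allows each pair to depend on the earlier steps in any way. ALG-BASIC picks the pairs arbitrarily, and the other two algorithms pick them as follows.

### 7.3 Choosing the pairs

We will control a potential through its gradient $g$. In view of (5), define the *cost* of a pair $\{j,\ell\}$ to be $\max\{y_j,y_\ell\}\,|g_j-g_\ell|$. The next lemma finds a pair whose cost is summable over the number $r$ of fractional coordinates.

**Lemma 2.** *Let $r\ge2$ and $M\ge1$. If $y\in[0,1]^r$ and $g\in[-1,1]^r$ satisfy $\sum_\ell y_\ell|g_\ell|\le M$, then some pair has cost at most $2\sqrt M\,(8/r)^{3/2}$.*

**Proof.** Every cost is at most $2$, so assume $r\ge8$. At least $r/2$ indices satisfy $y_\ell|g_\ell|\le2M/r$. Among them are at least $r/4\ge2$ indices on which $g$ is everywhere non-negative or everywhere non-positive. The numbers $z_\ell=\sqrt{|g_\ell|}$ lie in $[0,1]$, so two of these indices satisfy $|z_j-z_\ell|\le1/(r/4-1)\le8/r$.

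Name them so that $y_j\ge y_\ell$. Since $y_jz_j\le\sqrt{y_j|g_j|}\le\sqrt{2M/r}$, their cost is
$$y_j(z_j+z_\ell)\,|z_j-z_\ell|\le\Big(2\sqrt{\tfrac{2M}r}+\tfrac8r\Big)\tfrac8r\le2\sqrt M\,\big(\tfrac8r\big)^{3/2}.\qquad\square$$

**Lemma 3.** *Assume (4), and let $\Delta_i=\max\{T_i^*/8,\;2Lb_i\}$. The pairs can be chosen in polynomial time so that, whichever endpoints are taken, every point $y$ that is visited satisfies*
$$T_i^*/4-\Delta_i\le T_i(y)\le4(T_i^*+\Delta_i)\qquad\text{for all }i. \tag{6}$$

**Proof.** Let $h_u=s_u/(1+s_u)$. We use two smooth substitutes for $T_i$:
$$A_i=\sum_{u\in C_i}\ln(1+h_u),\qquad B_i=\sum_{u\in C_i}\ln\frac2{1+q_u}.$$
For $z\in[0,1]$, both $\ln(1+z)$ and $-\ln(1-z/2)$ lie in $[z/2,z]$. Also, $h_u$ and $1-q_u$ lie in $[t_u/2,t_u]$, the latter by (2). Hence
$$A_i,\,B_i\in[T_i/4,\;T_i]. \tag{7}$$
Put $\theta_i=L/\Delta_i$, so that $\theta_ib_i\le1/2$ and $\theta_iT_i^*\le8L$. Our potential is
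$$\Phi(y)=\ln\sum_{i=1}^\chi\Big(e^{\theta_i(A_i(y)-A_i(y^*))}+e^{\theta_i(B_i(y^*)-B_i(y))}\Big).$$
It starts at $\Phi(y^*)=\ln(2\chi)$. Each of the $2\chi$ terms in the sum is a positive constant times
$$\prod_{u\in C_i}(1+\varphi_u(y))^{\theta_i},\qquad\text{where }\varphi=h\text{ or }\varphi=q. \tag{8}$$

**A small potential gives (6).** Suppose that $\Phi(y)\le L$. Then every exponent in the definition of $\Phi$ is at most $L=\theta_i\Delta_i$. Thus
$$A_i(y)\le A_i(y^*)+\Delta_i,\qquad B_i(y)\ge B_i(y^*)-\Delta_i,$$
and (7) yields (6). It therefore suffices to keep $\Phi\le L$.

**The potential is concave along each step.** By (4), at most $2b_i$ factors of (8) vary during a step, so their exponents add up to at most $1$. A product of positive variables raised to such exponents is concave and non-decreasing, being a weighted geometric mean of those variables and the constant $1$.

Each $1+\varphi_u$ is concave on the segment. For $q_u$ we saw this in Section 7.2, and $h_u$ is a concave function of the linear form $s_u$. Hence each product (8) is concave on the segment. So is their weighted sum, and so is its logarithm $\Phi$.

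With $g=\nabla\Phi(y)$, a step therefore increases $\Phi$ by at most $\tau(g_j-g_\ell)$. By (5), *this is at most the cost of the pair, for either endpoint.*

**A cheap pair exists while $\Phi(y)\le L$.** For both choices of $\varphi$, the derivative $\partial_\ell\varphi_u$ vanishes unless $u\in\mathcal S_\ell$, and
$$|\partial_\ell\varphi_u|\le1,\qquad\sum_\ell y_\ell\,|\partial_\ell\varphi_u|\le t_u.$$
Indeed, for $\varphi=h$ the sum equals $s_u/(1+s_u)^2$. For $\varphi=q$ it is the probability that $u$ is covered exactly once when sets are taken independently with probabilities $y_\ell$, and this is at most $1-q_u$.

The gradient $\gamma$ of the logarithm of (8) has coordinates $\gamma_\ell=\theta_i\sum_{u\in C_i}\partial_\ell\varphi_u/(1+\varphi_u)$. By (4), $|\gamma_\ell|\le\theta_ib_i\le1$ for every fractional coordinate $\ell$. By (6),
$$\sum_\ell y_\ell|\gamma_\ell|\le\theta_iT_i(y)\le4\theta_i(T_i^*+\Delta_i)\le36L.$$
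The vector $g$ is a convex combination of these $2\chi$ gradients, so it satisfies the same two bounds. Apply Lemma 2 to the $r$ fractional coordinates with $M=36L$. It gives a pair of cost at most $272\sqrt L\,r^{-3/2}$.

**The rule.** Compute all costs to within $m^{-2}$, and take a pair whose computed cost is least. This takes polynomial time: $g$ is given by an explicit formula, and the coordinates of $y$ keep the common denominator of $y^*$. As long as $\Phi\le L$, the true cost of this pair is at most $300\sqrt L\,r^{-3/2}$.

The number $r$ decreases at every step. By induction on the steps and by (1), we always have
$$\Phi\le\ln(2\chi)+300\sqrt L\sum_{r\ge2}r^{-3/2}\le\ln(2\chi)+600\sqrt L\le L.\qquad\square$$

### 7.4 Proof of (d)

Apply (6) to the final point $y^+$, where $T_i(y^+)=p_i$.

**ALG-SMALL-SETS.** Here $T_i^*\ge P\ge12Lb_i$, so $\Delta_i\le T_i^*/6$. By (6) and (3), every color satisfies
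$$\frac P{12}\le p_i\le\frac{14}3fP.$$
Hence $p_i\le56f\,p_j$ for all $i,j$.

**ALG-FEW-COLORS.** The coordinate $y_{\ell_i}$ equals $1$ throughout, so $b_i\le p_i$ and $b_i\le T_i^*$. If $\Delta_i=T_i^*/8$, then (6) gives $p_i\ge T_i^*/8$. Otherwise $p_i\ge b_i>T_i^*/(16L)$. In both cases $\Delta_i\le2LT_i^*$, so (6) gives $p_i\le12LT_i^*$. By (3), every color satisfies
$$\frac P{16L}\le p_i\le12LfP.$$
Hence $p_i\le192L^2f\,p_j$ for all $i,j$. This completes the proof of Theorem 1. $\square$

## 8 Conclusion and open problems

Choosing the pairs in pipage rounding by one potential function preserves the guarantees in expectation. For small sets or few colors, it also makes approximate fairness certain. We leave two questions open.

**The set size in clause (d)(i).** The clause holds for $a=O(\sqrt n)$. Unless $\mathsf{NP}=\mathsf{RP}$, it fails once sets of size of order $\sqrt n\log\chi$ are allowed. What happens in between?

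**The dependence on $\chi$.** Can the factor $\log^2\chi$ be removed throughout the range $\chi=O(\max\{1,\log n/\log m\})$?

## Appendix: Proof of Lemma 1

We use the construction of [2, Lemma 1(c)], with every element replicated. An instance of Exact Cover by 3-Sets consists of $m$ triples in $\{1,\dots,\chi\}$, where $3$ divides $\chi$. Deciding whether $\chi/3$ of the triples cover all the points is NP-complete [11].

Put $\lambda=3c^2m\ln^2\chi$, and choose an integer $N\in[\lambda,2\lambda]$. For each triple, create a set of $3N$ new elements of weight $1$, with $N$ elements of color $i$ for each point $i$ of the triple. Let $k=\chi/3$. This instance has polynomial size, with $f=1$, $a=3N$ and $n=3mN$. Moreover,
$$c\sqrt n\ln\chi=\sqrt{\lambda N}\in[N/\sqrt2,\;N],$$
so $a\le5c\sqrt n\ln\chi$.

Suppose that an exact cover exists. It gives a valid selection. Any $k$ sets cover exactly $\chi N$ elements, so $\mathsf{OPT}_\#=\chi N\ge c\chi\sqrt n\ln\chi$. The assumed algorithm therefore applies. With probability at least $1/2$, it returns $k$ sets with $p_i\le\varepsilon p_j$ for all $i,j$. Some $p_i$ is positive, so all of them are, and the $\chi/3$ corresponding triples cover every point.

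Given an arbitrary instance of Exact Cover by 3-Sets, run the algorithm on the constructed instance up to its polynomial time bound. Accept exactly when its output corresponds to an exact cover. This never accepts a no-instance, and it accepts a yes-instance with probability at least $1/2$. Thus $\mathsf{NP}=\mathsf{RP}$. $\square$
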